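# The best possible efficiency of distributed convoluted rank regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed convoluted rank regression compares residuals in pairs within each machine, and its variance depends on a kernel that the user is free to choose. We ask how much of the Fisher information in the within-machine differences is recovered by the best kernel. For log-concave errors and $n$ observations per machine, the fraction is always at least $2/n$. For all sufficiently large $n$ its smallest value is exactly $3/(n+1)$, attained by exponential errors. For $n\ge4$ the fraction equals one only for normal errors, whereas for $n=3$ the logistic kernel is exactly efficient for hyperbolic secant errors. When $n\to\infty$, every asymmetric log-concave law loses information and the efficiency can be arbitrarily small, while for symmetric log-concave laws it is bounded below by a universal constant.

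**Keywords:** Convoluted rank regression, distributed data, Fisher information, log-concave density, optimal kernel

**Mathematics Subject Classification (2020):** 62J05, 62G20, 62E10

## 1 Introduction

Convoluted rank regression (CRR), proposed by Zhou et al. (2024), replaces the absolute difference of two residuals by a kernel-smoothed version. The smoothing causes no bias, so the bandwidth may stay fixed. Cai et al. (2025) developed debiased inference for it. Zhang, Guo and Yang, cited below as ZGY, treated data stored on many machines through an averaging debiased estimator (ADE) and a one-step debiased estimator (ODE). Zhang et al. (2026) gave a related procedure based on a surrogate loss.

Two features of the estimators of ZGY suggest a question. They use the responses only through differences within a machine, and they are valid for a large class of fixed kernels. The differences carry a definite amount of Fisher information, and the kernel can be matched to the error law. How much of that information does the best kernel recover?

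Earlier efficiency results for CRR compare a given kernel with particular competitors, mainly as the bandwidth tends to zero (Zhou et al., 2024; Cai et al., 2025). Optimization over a whole class has been carried out for convex losses of single residuals (Feng et al., 2024) and for rank scores (Tu et al., 2026). For smooth log-concave errors, the optimal score in either class is the likelihood score. We shall see that pairwise losses behave differently. Ranking within blocks goes back to Friedman's test, whose efficiency was found by van Elteren and Noether (1959), and Sen (1968) studied optimal within-block scores. Pairwise likelihoods are reviewed by Varin et al. (2011). We know of no earlier uniform comparison of the best kernel with the information bound. Our contributions are as follows.

- Firstly, we prove that the best kernel recovers at least $2/n$ of the information for every log-concave error law, and we find the sharp constant $3/(n+1)$ for all large $n$.

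- Secondly, we show that non-normal log-concave errors can be handled without loss only if $n\le3$. The case $n=3$ is governed by the star–triangle relation of statistical mechanics.

- Lastly, in the regime $n\to\infty$ of ZGY, we show that asymmetry always costs information, and that symmetry gives a uniform lower bound on the efficiency.

Section 2 gives the worst-case efficiency, Section 3 treats exact efficiency, and Section 4 treats large local samples. Section 5 concludes. The proofs are in Appendix A.

**Notations:** The errors $\epsilon_1,\dots,\epsilon_n$ are i.i.d. with density $f$ and distribution function $F$, and $\bar F=1-F$. We write $s=-f'/f$, $I(f)=\mathbb E s(\epsilon_1)^2$ and $H=f\circ F^{-1}$. The difference $D=\epsilon_1-\epsilon_2$ has density $g$, survival function $\bar G$ and score $\phi_g=-g'/g$. Finally, $x_+=\max(x,0)$.

## 2 Worst-case efficiency of the best kernel

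There are $M$ machines with $n\ge2$ observations each, and $N=Mn$. On machine $k$,

$$Y_i^{(k)}=\boldsymbol X_i^{(k)\top}\boldsymbol\beta^*+\epsilon_i^{(k)}.$$

The covariates are i.i.d. with mean zero and covariance $\boldsymbol\Sigma>0$, and they are independent of the errors. The local loss averages $L_h(u)=\int|u-v|\,h^{-1}K(v/h)\,dv$ over the differences of residuals on that machine. We impose two assumptions.

- (A1) The kernel $K$ is an even, bounded probability density with a bounded derivative and $\int|t|K(t)\,dt<\infty$.

- (A2) The error density $f$ is log-concave.

Assumption (A1) is the kernel condition of ZGY. It does not require $K$ to be unimodal. Under (A2) the negative log-likelihood is convex, so the losses of efficiency found below are not caused by the convexity of $L_h$.

By Theorems 2.1 and 3.1 of ZGY, the ADE and the ODE have the common leading term

$$\boldsymbol T=\frac{\boldsymbol\Sigma^{-1}}{2\mathbb EL_h''(D)}\,\frac1{Mn(n-1)}\sum_{k=1}^M\sum_{i\ne j}L_h'(\epsilon_i^{(k)}-\epsilon_j^{(k)})(\boldsymbol X_i^{(k)}-\boldsymbol X_j^{(k)}).$$

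The differences $(\epsilon_i-\epsilon_n)_{i<n}$ have density $Z(x_1,\dots,x_{n-1},0)$, where

$$Z(x_1,\dots,x_n)=\int\prod_{i=1}^nf(x_i+y)\,dy.$$

Put $u_i=-\partial_i\log Z(\epsilon_1,\dots,\epsilon_n)$ and $I_n(f)=\mathbb Eu_1^2$. In Sections 2 and 3 we assume $I_n(f)<\infty$.

**Proposition 2.1.** *The covariance matrix of $\sqrt N\boldsymbol T$ is $\tau_{h,n}^2\boldsymbol\Sigma^{-1}$, where*

$$\tau_{h,n}^2=\frac{\mathbb EL_h'(D)^2+(n-2)\,\mathbb E\big[\{\mathbb E(L_h'(D)\mid\epsilon_1)\}^2\big]}{(n-1)\{\mathbb EL_h''(D)\}^2}.$$

*The Fisher information about $\boldsymbol\beta^*$ in the covariates and the within-machine differences of the responses is $NI_n(f)\boldsymbol\Sigma$.*

As $n\to\infty$, $\tau_{h,n}^2$ tends to the variance factor $\tau_h^2$ of ZGY. For fixed $n$ and fixed dimension, it is also the usual sandwich variance factor of the minimizer of the summed local losses. Define

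$$B_n(f)=\sup_{K,h}\tau_{h,n}^{-2},\qquad e_n(f)=\frac{B_n(f)}{I_n(f)}\le1.$$

Thus $e_n(f)$ is the efficiency available to a user who knows $f$ and chooses the kernel and bandwidth optimally. It can be small.

**Theorem 2.1.** *For $f(x)=e^{-x}\mathbb 1\{x>0\}$ and every $n\ge2$,*

$$I_n(f)=n-1,\qquad B_n(f)=\frac{3(n-1)}{n+1},\qquad e_n(f)=\frac3{n+1}.$$

*No kernel improves on the unsmoothed rank loss.*

The next theorem, our main result, shows that this example is the worst one.

**Theorem 2.2.** *Under (A2), $e_n(f)\ge2/n$ for every $n\ge2$. There is an absolute constant $n_0$ such that, for every $n\ge n_0$,*

$$\min_{f\ \text{log-concave}}e_n(f)=\frac3{n+1}.$$

*The infimum over smooth, everywhere positive log-concave densities has the same value.*

The first bound is achieved by the pairwise likelihood, which uses the loss $-\log g$. The sharp bound needs a different choice. In the proof the kernel has a narrow peak at zero, together with mass placed far out, where $g$ falls steeply.

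## 3 Exact efficiency

We next ask when pairwise comparisons lose nothing.

**Theorem 3.1.** *Assume (A2).*

*(i) For every $f$, $e_2(f)=1$.*

*(ii) We have $e_3(f)=1$ if and only if there is an even log-concave function $w$ with*

$$\int f(x_1+y)f(x_2+y)f(x_3+y)\,dy=w(x_1-x_2)\,w(x_1-x_3)\,w(x_2-x_3).\tag{3.1}$$

*This holds for $f(x)=1/(\pi\cosh x)$. For this density the logistic kernel $K(t)=1/\{4\cosh^2(t/2)\}$ with $h=1$ gives $\tau_{h,3}^{-2}=I_3(f)$.*

*(iii) For $n\ge4$, $e_n(f)=1$ if and only if $f$ is normal.*

Equation (3.1) is a star–triangle relation. See Baxter (1982) for such relations and Bazhanov et al. (2007) for solutions on the real line. The hyperbolic secant identity is elementary, and our point is its statistical meaning.

For normal errors the efficient loss is quadratic, which $L_h$ approaches only as $h\to\infty$. Hence a kernel satisfying (A1) attains the information bound at some log-concave law only if $n\le3$.

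## 4 Efficiency for large local samples

Now let $n\to\infty$, as ZGY do. For a log-concave $f$ with $I(f)<\infty$, put

$$B_\infty(f)=\sup_{K,h}\tau_h^{-2},\qquad e_\infty(f)=B_\infty(f)/I(f).$$

The efficiency is one at the normal and logistic laws. To measure asymmetry, let $U$ be uniform on $(0,1)$ and put

$$\Delta(f)=\int_0^1\frac{H(u)}{H(1-u)}\,du-1=\frac12\int_0^1\frac{\{H(u)-H(1-u)\}^2}{H(u)H(1-u)}\,du.$$

This vanishes exactly when $f$ is symmetric about some point.

**Theorem 4.1.** *If $f$ is log-concave and not symmetric, then*

$$e_\infty(f)\le1-\frac{\Delta(f)^2}{I(f)\operatorname{Var}\{F^{-1}(U)+F^{-1}(1-U)\}}<1.$$

*The infimum of $e_\infty$ over log-concave densities is zero.*

**Theorem 4.2.** *If $f$ is symmetric and log-concave, then $e_\infty(f)\ge1/100$.*

CRR is valid for skewed errors because $D$ is symmetric whatever $f$ is. The proof of Theorem 4.1 shows that the same symmetry prevents efficiency. The constant in Theorem 4.2 has not been optimized.

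## 5 Conclusions and discussions

We have determined how much information distributed CRR can lose under the best choice of kernel. For log-concave errors and large $n$, the variance exceeds the information bound by a factor of at most $(n+1)/3$, and exponential errors attain this factor. For those errors $-\log Z$ is, up to a constant, the sum of the residuals minus $n$ times the smallest one. This loss is also convex and local to each machine, so the inefficiency comes from using a convex loss on pairs.

Some questions remain. The constant $n_0$ produced by our proof is very large, and for $3\le n<n_0$ we have only placed the worst case between $2/n$ and $3/(n+1)$. We have not classified the solutions of (3.1). Finally, the results concern a kernel chosen with knowledge of $f$, and estimating it from the data is a separate problem.

## References

Baxter, R. J. (1982). *Exactly Solved Models in Statistical Mechanics*. Academic Press.

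Bazhanov, V. V., Mangazeev, V. V. and Sergeev, S. M. (2007). Faddeev–Volkov solution of the Yang–Baxter equation and discrete conformal symmetry. *Nuclear Phys. B* 784.

Cai, L., Guo, X., Lian, H. and Zhu, L. (2025). Statistical inference for high-dimensional convoluted rank regression. *J. Amer. Statist. Assoc.*; arXiv:2405.14652.

Efron, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* 36.

van Elteren, P. and Noether, G. E. (1959). The asymptotic efficiency of the $\chi_r^2$-test for a balanced incomplete block design. *Biometrika* 46.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

McCann, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* 128.

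Saumard, A. and Wellner, J. A. (2014). Log-concavity and strong log-concavity: a review. *Statist. Surv.* 8.

Sen, P. K. (1968). Asymptotically efficient tests by the method of $n$ rankings. *J. Roy. Statist. Soc. B* 30.

Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. *Statist. Sinica* 21.

Zhang, W., Zhu, L. and Yang, S. (2026). Distributed convoluted rank regression for non-shareable data under non-additive losses. arXiv:2602.04594.

Zhang, X., Guo, X. and Yang, B. Distributed inference for high-dimensional convoluted rank regression. Manuscript.

Zhou, L., Wang, B. and Zou, H. (2024). Sparse convoluted rank regression in high dimensions. *J. Amer. Statist. Assoc.* 119.

## A Technical proofs

We use the following standard consequences of (A2); see Saumard and Wellner (2014).

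- The functions $g$, $\bar G$, $F$, $\bar F$ and $Z$ are log-concave, $H$ is concave, and $f$ has exponentially decaying tails.
- The ratio $f/F$ is nonincreasing. The ratios $f/\bar F$ and $g/\bar G$ are nondecreasing, and they dominate $s$ and $\phi_g$ respectively.
- A density in $y$ proportional to $\pi(y)f(y+t)$ is stochastically decreasing in $t$.

We also use Chebyshev's inequality: two nondecreasing functions of one random variable have nonnegative covariance.

Let $\Phi$ be the closed cone of odd nondecreasing functions in $L^2(g)$. For $\phi,\xi\in\Phi$ put

$$\psi_\phi=\mathbb E\{\phi(D)\mid\epsilon_1\},\qquad v_\phi=\sum_{j=2}^n\phi(\epsilon_1-\epsilon_j),\qquad A(\phi)=\mathbb E\phi(D)\phi_g(D)=\int g\,d\phi,$$

$$Q(\phi,\xi)=\frac3{n+1}\big\{\mathbb E\phi(D)\xi(D)+(n-2)\mathbb E\psi_\phi\psi_\xi\big\},\qquad Q(\phi)=Q(\phi,\phi).$$

Since $\mathbb E(u_1\mid D)=\phi_g(D)$, we have $\mathbb Eu_1v_\phi=(n-1)A(\phi)$. Also $\mathbb Ev_\phi^2=(n^2-1)Q(\phi)/3$. By truncation and mollification, the nonnegative multiples of the functions $L_h'$ are dense in $\Phi$. Therefore

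$$B_n=\sup_{\phi\in\Phi}\frac{(\mathbb Eu_1v_\phi)^2}{\mathbb Ev_\phi^2}=\frac{3(n-1)}{n+1}P_n,\qquad P_n=\sup_{\phi\in\Phi}\frac{A(\phi)^2}{Q(\phi)}=\sup_{\phi\in\Phi}\{2A(\phi)-Q(\phi)\}.\tag{A.1}$$

Likewise $B_\infty=\sup_\phi A(\phi)^2/\mathbb E\psi_\phi^2$. For the sign function, $\psi_{\rm sgn}=2F(\epsilon_1)-1$ and $Q({\rm sgn})=1$. We write $m=A({\rm sgn})=2\int f^2$.

*Proof of Proposition 2.1.* On one machine the sum over $i\ne j$ in $\boldsymbol T$ equals $2\sum_i\boldsymbol X_i\sum_{j\ne i}L_h'(\epsilon_i-\epsilon_j)$. Its covariance is $4n\,\mathbb E(v_{L_h'}^2)\boldsymbol\Sigma$, which gives the first claim. The score of one machine is $\sum_iu_i\boldsymbol X_i$, with covariance $nI_n\boldsymbol\Sigma$. $\square$

*Proof of Theorem 2.1.* Here $Z(x)=n^{-1}\exp\{-\sum_i(x_i-\min_jx_j)\}$. Hence $u_1=1-n\mathbb 1\{\epsilon_1=\min_j\epsilon_j\}$ and $I_n=n-1$. Also $\phi_g={\rm sgn}$, so $A(\phi)=\mathbb E|\phi(D)|$.

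The minimum of $\epsilon_1,\epsilon_2$ is exponential with rate 2 and is independent of $|D|$. Consequently

$$\mathbb E\psi_\phi\psi_{\rm sgn}=\mathbb E|\phi(D)|\,|F(\epsilon_1)-F(\epsilon_2)|=\tfrac23\mathbb E|\phi(D)|(1-e^{-|D|})\ge\tfrac13A(\phi),\tag{A.2}$$

by Chebyshev's inequality. Thus $A(\phi)\le Q(\phi,{\rm sgn})\le Q(\phi)^{1/2}$, with equality for $\phi={\rm sgn}$. So $P_n=1$. $\square$

Call a density *regular* if it is the convolution of a log-concave density with a normal density. It is then smooth, positive and log-concave, and $s$ and $\phi_g$ are Lipschitz.

**Lemma A.1.** *Let $f_\delta=f*N(0,\delta^2)$ and $I_\infty=I$. For $2\le n\le\infty$,*

$$B_n(f_\delta)\le B_n(f),\qquad\liminf_{\delta\to0}I_n(f_\delta)\ge I_n(f).$$

*Proof.* Given $K_h$ for $f_\delta$, use $K_h*N(0,2\delta^2)$ for $f$. This leaves $\mathbb EL_h''(D)$ unchanged. It replaces $v_{L_h'}$ and $\psi_{L_h'}$ by their conditional expectations given the unperturbed errors, which proves the first claim.

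For finite $n$, $I_n=\sup_\chi\{2\mathbb E\partial_1\chi-\mathbb E\chi^2\}$ over smooth compactly supported functions $\chi$ of the differences. The same formula holds for $I$ with functions of $\epsilon_1$. Each is therefore lower semicontinuous under weak convergence. $\square$

Let $\mathcal F$ be generated by all differences $\epsilon_i-\epsilon_j$, and define the symmetric bilinear form

$$C(\chi_1,\chi_2)=\mathbb E\operatorname{Cov}\{\chi_1(\epsilon_1),\chi_2(\epsilon_2)\mid\mathcal F\}.$$

Given $\mathcal F$, only a common location is random. So $C$ is nonnegative on nondecreasing functions. The second part of the next lemma is a monotonicity argument in the manner of Efron (1965).

**Lemma A.2.** *Let $f$ be regular, and let $\chi,\chi_1,\chi_2$ be nondecreasing and Lipschitz.*

*(i) $C(s,s)=I_n/(n-1)$, and $C(\chi,s)\le\mathbb E\chi'(\epsilon_1)/(n-1)$.*

*(ii) $C(\chi_1,\chi_2)\le\mathbb E\operatorname{Cov}\{\chi_1(\epsilon_1),\chi_2(\epsilon_2)\mid\mathcal G\}$, both for $\mathcal G=\sigma(D)$ and for $\mathcal G=\sigma\big(D,\ \mathbb 1\{\epsilon_j>\max(\epsilon_1,\epsilon_2)\},\ j\ge3\big)$.*

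*Proof.* (i) We have $u_i=\mathbb E\{s(\epsilon_i)\mid\mathcal F\}$ and $\sum_iu_i=0$. Since $\mathbb E\chi(\epsilon_1)s(\epsilon_2)=0$, exchangeability gives

$$C(\chi,s)=-\mathbb E\chi(\epsilon_1)u_2=\frac{\mathbb E\chi(\epsilon_1)u_1}{n-1}.$$

Taking $\chi=s$ proves the identity. The conditional covariance of $\chi(\epsilon_1)$ and $s(\epsilon_1)$ is nonnegative, so $\mathbb E\chi(\epsilon_1)u_1\le\mathbb E\chi(\epsilon_1)s(\epsilon_1)=\mathbb E\chi'(\epsilon_1)$.

(ii) Starting from $\mathcal G$, reveal $W_j=\epsilon_j-\epsilon_1$ for $j=3,\dots,n$ in turn. Given the current information and $W_j=t$, the density of $\epsilon_1$ is proportional to $\pi(y)f(y+t)$, where $\pi$ does not depend on $t$. The conditional means of $\chi_1(\epsilon_1)$ and $\chi_2(\epsilon_1-D)$ are therefore both nonincreasing in $t$, so their covariance is nonnegative. By the law of total covariance, no step increases the expected conditional covariance. $\square$

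If $\max f=1$, then $1\le m\le2$, because $m=2\int_0^1H$ and $H$ is concave with maximum one. The next lemma shows that kernel mass placed where $g$ falls steeply is used very efficiently.

**Lemma A.3.** *Let $f$ be regular with $\max f=1$. Suppose that $t>0$, $\lambda\ge12$ and $g(t)\ge\lambda\bar G(t)$. If $\xi\in\Phi$ is nonzero and vanishes on $(-t,t)$, then*

$$P_n\ge m^2+\Big(\frac{12}n+\frac{72}{\sqrt\lambda}\Big)^{-1}\frac{A(\xi)^2}{\mathbb E\xi(D)^2}.$$

*Proof.* We have $\bar G\le g/\lambda$ on $[t,\infty)$, so $\mathbb E|\xi(D)|\le A(\xi)/\lambda$. Hence $Q({\rm sgn},\xi)\le3A(\xi)/\lambda$. For $d\ge t$,

$$\mathbb E\{F(\epsilon_2)\mid D=d\}\le\frac1{g(d)}\int F(y)f(y+d)\,dy=\frac{\bar G(d)}{g(d)}\le\frac1\lambda.$$

The same bound holds for $\bar F(\epsilon_2)$ when $d\le-t$. Put $\eta=\lambda^{-1/2}$ and

$$E=\{D\ge t,\ F(\epsilon_2)>\eta\}\cup\{D\le-t,\ \bar F(\epsilon_2)>\eta\}.$$

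Markov's inequality gives $\mathbb P(E\mid D)\le\eta$. Thus $\mathbb E\{\xi(D)\mathbb 1_E\mid\epsilon_1\}$ has second moment at most $\eta\,\mathbb E\xi(D)^2$.

Outside $E$, $\xi(D)\ne0$ forces $\epsilon_2$ into a fixed set of probability $2\eta$. By the Cauchy–Schwarz inequality, $\mathbb E\{\xi(D)\mathbb 1_{E^c}\mid\epsilon_1\}$ has second moment at most $2\eta\,\mathbb E\xi(D)^2$. It follows that $\mathbb E\psi_\xi^2\le6\eta\,\mathbb E\xi(D)^2$, and so $Q(\xi)\le(3/n+18\eta)\mathbb E\xi(D)^2$.

Now take $\phi=m\,{\rm sgn}+\theta\xi$ in (A.1), with $\theta\ge0$. Then

$$P_n\ge m^2+\theta(2-6m/\lambda)A(\xi)-\theta^2Q(\xi)\ge m^2+\theta A(\xi)-\theta^2Q(\xi).$$

Maximizing over $\theta$ completes the proof. $\square$

*Proof of Theorem 2.2.* By Lemma A.1, it suffices to prove the lower bounds for regular $f$. The same lemma, applied to the exponential law, gives the assertion about smooth densities. Put $c_n=C(s,s)$, so that

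$$e_n=\frac3{n+1}\,\frac{P_n}{c_n}.$$

Differentiating $\phi_g(d)=\mathbb E\{s(\epsilon_1)\mid D=d\}$ gives

$$\phi_g'(d)=\operatorname{Cov}\{s(\epsilon_1),s(\epsilon_2)\mid D=d\}.\tag{A.3}$$

By Lemma A.2(ii), $c_n\le\mathbb E\phi_g'(D)=A(\phi_g)=\mathbb E\phi_g(D)^2$. The Hájek projection of $\phi(D)$ has second moment $2\mathbb E\psi_\phi^2$, so $2\mathbb E\psi_\phi^2\le\mathbb E\phi(D)^2$. Taking $\phi=\phi_g$ in (A.1) gives $P_n\ge2(n+1)c_n/(3n)$. This proves $e_n\ge2/n$.

It remains to show that $c_n\le P_n$ for large $n$. Rescale so that $\max f=1$. Below, $c$ denotes positive absolute constants, and $n$ exceeds an absolute constant.

*Step 1: splitting the score.* Let $T=(n-1)/8$. Choose $a$ with $f(a)=TF(a)$ and $b$ with $f(b)=T\bar F(b)$. These points lie on either side of the median, and $F(a),\bar F(b)\le1/T$. Put

$$r_-=(s(a)-s)_+,\qquad r_+=(s-s(b))_+,\qquad s_0=s+r_--r_+.$$

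If no such $a$ exists, set $a=-\infty$ and $r_-=0$, and treat $b$ likewise. Let $\mu_\pm=\mathbb Er_\pm(\epsilon_1)$. After a reflection we may assume $\mu_-\ge\mu_+$.

The functions $-r_-$, $s_0$ and $r_+$ are nondecreasing and sum to $s$. Their covariances with $2F(\epsilon_1)-1$ are nonnegative and sum to $m$. The first two are

$$m_-=\mu_--2\rho,\qquad m_0=\int_a^bs'F\bar F,\qquad\text{where }\rho=\int r_-Ff.$$

On $(a,b)$ we have $f\le T\min(F,\bar F)\le2TF\bar F$. Lemma A.2(i) therefore gives $2C(s_0,s)\le m_0/2$, and by bilinearity

$$c_n\le\frac{m_0}2+C(r_-,r_-)+C(r_+,r_+)+2C(r_+,-r_-).\tag{A.4}$$

If $\mu_-=0$, then $c_n\le m/2\le m^2\le P_n$. So assume $\mu_->0$, in which case $a$ is finite. Since $s(a)\le f(a)/\bar F(a)\le2$,

$$\int_{-\infty}^yr_-f=f(y)+s(a)F(y)\le2f(y)\qquad(y\le a).\tag{A.5}$$

In particular $\mu_-\le2f(a)$. Similarly $\mu_+\le2f(b)$ when $b$ is finite. Monotonicity of $f/\bar F$ and the bound $f\le1$ also give

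$$f(y+d)\ge f(y)\bar F(y+d),\qquad\bar F(y+d)\ge1-\frac2T\qquad(y\le a,\ 0\le d\le1/T).\tag{A.6}$$

*Step 2: two errors in the same tail.* Since $r_+\ge0$, we have $C(r_+,r_+)\le\mu_+^2\le2\mu_+$. For the left tail we need the sharper bound

$$C(r_-,r_-)\le\mu_-^2-cn\mu_-^2\rho.\tag{A.7}$$

With the second $\sigma$-field of Lemma A.2(ii),

$$\mu_-^2-C(r_-,r_-)\ge\mathbb E\big[\mathbb E\{r_-(\epsilon_1)\mid\mathcal G\}\,\mathbb E\{r_-(\epsilon_2)\mid\mathcal G\}\big].$$

Keep only the event on which $0<D<1/T$ and $\epsilon_j>\epsilon_1$ for all $j\ge3$. On this event $(\epsilon_2,D)$ has sub-density $q(y,d)=f(y)f(y+d)\bar F(y+d)^{n-2}$, and $\int q(y,d)\,dy\le1/(n-1)$. The right-hand side is thus at least

$$(n-1)\int_0^{1/T}\Big\{\int r_-(y)q(y,t)\,dy\Big\}\Big\{\int r_-(y+t)q(y,t)\,dy\Big\}dt.$$

Note that $(1-2/T)^{n-1}\ge c$. By (A.6), the first factor is at least $c\int r_-f^2$. By (A.5), $\int r_-f^2\ge\mu_-^2/4$.

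The integral of the second factor over $t$ is at least $c\int r_-(x)f(x)\{F(x)-F(x-1/T)\}\,dx$. For $x\le a$ we have $F(x-1/T)\le e^{-1}F(x)$, so this is at least $c\rho$. This proves (A.7).

*Step 3: two errors in opposite tails.* Let $\Lambda=10^5$ and $\gamma=\mathbb E[\phi_g'(D)\mathbb 1\{|\phi_g(D)|>\Lambda\}]$. We claim that

$$2C(r_+,-r_-)\le\gamma+2(\Lambda+4)\mu_+.\tag{A.8}$$

Put $k(d)=\operatorname{Cov}\{r_+(\epsilon_1),-r_-(\epsilon_2)\mid D=d\}$. Lemma A.2(ii) gives $C(r_+,-r_-)\le\mathbb Ek(D)$. The functions $s-r_+$ and $s+r_-$ are nondecreasing, so $k\le\phi_g'$ by (A.3). Since $r_\pm\ge0$, also

$$k(d)\le\mathbb E\{r_+(\epsilon_1)\mid D=d\}\,\mathbb E\{r_-(\epsilon_2)\mid D=d\}.$$

Given $D=d$, the error $\epsilon_2$ is stochastically decreasing in $d$. As $\mathbb Es(\epsilon_2)_+=\max f=1$ and $\mathbb P(D\le0)=1/2$, we get $\mathbb E\{s(\epsilon_2)_+\mid D=d\}\le2$ for $d\ge0$. Moreover $r_-\le2+s_+-s$ and $\mathbb E\{s(\epsilon_2)\mid D=d\}=-\phi_g(d)$. Hence

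$$\mathbb E\{r_-(\epsilon_2)\mid D=d\}\le\phi_g(d)_++4$$

for $d\ge0$, and by monotonicity for all $d$. Using the first bound on $k$ where $\phi_g>\Lambda$, and the second elsewhere, proves (A.8).

With $C_1=2\Lambda+10$, Steps 1–3 give

$$c_n\le\frac{m_0}2+\mu_-^2-cn\mu_-^2\rho+\gamma+C_1\mu_+.\tag{A.9}$$

*Step 4: the gain from the kernel.* We show that

$$P_n\ge m^2+\gamma+c\sqrt n\,\mu_-\mu_+.\tag{A.10}$$

First take $\xi={\rm sgn}\cdot(|\phi_g|-\Lambda)_+$. Then $A(\xi)=\gamma\ge\mathbb E\xi(D)^2$. Lemma A.3 with $\lambda=\Lambda$ gives $P_n\ge m^2+2\gamma$, and this is trivial if $\gamma=0$.

Next suppose $\mu_+>0$, and put $t=b-a$. By (A.6) and $\bar F(b+1/T)\le e^{-1}\bar F(b)$,

$$g(t)\ge\int_0^{1/T}f(a+y)f(b+y)\,dy\ge\frac{f(a)\bar F(b)}4=\frac T4F(a)\bar F(b).$$

Split the event $D>t$ according to whether $\epsilon_2>a$, or $\epsilon_1<b$, or neither. This gives

$$\bar G(t)=\int_0^\infty f(a+y)\bar F(b+y)\,dy+\int_{-\infty}^0F(a+y)f(b+y)\,dy+F(a)\bar F(b)\le\frac{5g(t)}T.$$

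For $\xi(d)={\rm sgn}(d)\mathbb 1\{|d|>t\}$ it follows that

$$\frac{A(\xi)^2}{\mathbb E\xi(D)^2}=\frac{2g(t)^2}{\bar G(t)}\ge\frac{f(a)f(b)}{10}\ge\frac{\mu_-\mu_+}{40}.$$

Lemma A.3 with $\lambda=T/5$ gives $P_n\ge m^2+c\sqrt n\,\mu_-\mu_+$, and this is trivial if $\mu_+=0$. Averaging the two bounds proves (A.10).

*Step 5: conclusion.* Let $\delta=1/(2C_1+2)$. If $\mu_-\le\delta$, then (A.9) gives $c_n\le m/2+1/2+\gamma\le m^2+\gamma\le P_n$.

If $\mu_->\delta$, then $c\sqrt n\,\mu_-\ge C_1$ and $cn\mu_-\ge4$ once $n$ exceeds an absolute constant. By (A.9) and (A.10),

$$c_n-P_n\le\frac{m_0}2+\mu_-^2-4\mu_-\rho-m^2\le\frac{m_0}2+m_-^2-m^2\le m(m_0+m_-)-m^2\le0.\qquad\square$$

*Proof of Theorem 3.1.* Since $\mathbb Ev_\phi^2\ge(n-1)\mathbb E\phi(D)^2$ for every odd $\phi$, the cone $\{v_\phi:\phi\in\Phi\}$ is closed. By (A.1), $e_n=1$ if and only if $u_1=v_\phi$ for some $\phi\in\Phi$. The set $\{Z>0\}$ is open and convex. By symmetry and integration, the condition is equivalent to

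$$Z(x)=\prod_{i<j}w(x_i-x_j),\qquad w=e^{-L},\quad L'=\phi.\tag{A.11}$$

Here $w$ is even and log-concave, and it is positive on $(-\ell,\ell)$, where $\ell$ is the length of the support of $f$. In the converse direction $\phi\in L^2(g)$ is automatic, because (A.11) implies $|\phi(D)|\le\max_iu_i$.

This proves (i), with $w=g$, and the criterion in (ii). For the example, put $z_i=e^{-x_i}$ and substitute $t=e^y$. Then

$$\int\prod_{i=1}^3\frac{1}{\cosh(x_i+y)}\,dy=8z_1z_2z_3\int_0^\infty\frac{t^2\,dt}{\prod_i(t^2+z_i^2)}=\frac{4\pi z_1z_2z_3}{\prod_{i<j}(z_i+z_j)}=\frac\pi{2\prod_{i<j}\cosh\frac{x_i-x_j}2}.$$

Thus $\phi(d)$ is proportional to $\tanh(d/2)$, which is $L_1'(d)$ for the logistic kernel.

For (iii), a normal $f$ satisfies (A.11) with $L$ quadratic. Conversely, assume (A.11) with $n\ge4$.

*Step 1: the support is unbounded.* Suppose it is $[0,\ell]$. Evaluate (A.11) at $(0,d,\ell/2,\dots,\ell/2)$ and at $(0,0,d,d,\ell/2,\dots,\ell/2)$, and let $d\uparrow\ell$. Up to factors bounded above and below, $\int f(y)f(y+d)\,dy$ equals $w(d)$, and $\int f(y)^2f(y+d)^2\,dy$ equals $w(d)^4$. By the Cauchy–Schwarz inequality, $(\ell-d)w(d)^2$ stays bounded away from zero. This contradicts $w\le w(0)$. Hence $w>0$ on $\mathbb R$.

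*Step 2: comparing two mixtures.* This step adapts the operator diagonalization of Hu and Schennach (2008). Fix $z$, and put $f_x(y)=f(x+y)$ and $\kappa(x)=w(x-z)/w(x)$. Compare (A.11) at $x_4=z$ and at $x_4=0$, with any later coordinates equal to zero. We obtain

$$\int f_{x_1}f_{x_2}f_{x_3}\,d\nu'=\int\prod_{i=1}^3\{\kappa(x_i)f_{x_i}\}\,d\nu,\tag{A.12}$$

where $\nu,\nu'$ are finite measures and $\nu$ has density proportional to $f^{n-3}$.

Choose weights $\alpha_t>0$, $t\in\mathbb Q$, with $\sum_t\alpha_t\{1+\kappa(t)\}<\infty$. Put $S'=\sum_t\alpha_tf_t$ and $S=\sum_t\alpha_t\kappa(t)f_t$, which are positive and bounded. By (A.12), the map $f_x\mapsto\kappa(x)f_x$ preserves inner products from $L^2(S'\nu')$ to $L^2(S\nu)$.

The functions $f_x$ span a dense subspace of each space. Indeed, the Fourier transform of $f$ is analytic, so a finite signed measure annihilating every translate of $f$ is zero. The map therefore extends to a unitary operator $\mathcal U$.

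By (A.12) again, $\mathcal U$ carries multiplication by $R_t'=f_t/S'$ to multiplication by $R_t=\kappa(t)f_t/S$. Both functions are bounded by $1/\alpha_t$. Comparing joint moments shows that the law of $(R_t)_{t\in\mathbb Q}$ under $S\nu$ equals the law of $(R_t')_{t\in\mathbb Q}$ under $|\mathcal U^{-1}1|^2S'\nu'$. By Lusin's theorem, the latter is carried by a $\sigma$-compact subset of the range of $(R_t')_t$. Hence for $\nu$-almost every $y$ there are $y'$ and $k>0$ with

$$\kappa(t)f(t+y)=k\,f(t+y')\qquad\text{for all }t\in\mathbb Q.\tag{A.13}$$

*Step 3: solving (A.13).* If the support of $f$ is a half-line, comparison of supports gives $y'=y$. Letting $y$ run through the support shows that $\kappa$ is constant, and $\kappa(z/2)=1$. As $z$ is arbitrary, $w$ is constant, which is impossible. So $f=e^{-V}$ is positive on $\mathbb R$, and (A.13) holds for all real $t$.

With $\delta=y'-y$ it gives, for all $t_1<t_2$,

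$$\int_0^\delta\{V'(t_2+r)-V'(t_1+r)\}\,dr=\int_0^{-z}\{\phi(t_2-y+r)-\phi(t_1-y+r)\}\,dr.$$

Let $z\to0$ along a sequence, with $y$ outside the resulting null set. A pair with $V'(t_2-1)>V'(t_1+1)$ shows that $\delta=O(z)$. Dividing by $z$ and passing to a subsequence, we find that $\phi(\cdot-y)\in\operatorname{span}\{1,V'\}$.

By continuity of translation in $L^1_{\rm loc}$, this holds for every $y$. Since $\phi$ is not constant, $\operatorname{span}\{1,\phi\}$ is translation invariant. Thus $\phi'=a_1\phi+a_0$ as distributions. Since $\phi$ is odd and $\phi'$ is even, $a_1=0$. So $L$ is quadratic and $D$ is normal. By Cramér's theorem, independent summands of a normal variable are normal, and so $f$ is normal. $\square$

*Proof of Theorem 4.1.* The argument uses the displacement convexity of McCann (1997). Since $A(\phi)=\mathbb E\psi_\phi s(\epsilon_1)$,

$$I(f)-B_\infty(f)=\inf_\phi\mathbb E\{s(\epsilon_1)-\psi_\phi\}^2,$$

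where $\phi=L'$ runs over the nonnegative multiples of the functions $L_h'$.

The increasing map $R(x)=-F^{-1}(1-F(x))$ sends the law of $\epsilon_1$ to that of $-\epsilon_1$. Hence $R(\epsilon_1)-R(\epsilon_2)$ has the law of $D$. With $W_i=R(\epsilon_i)-\epsilon_i$, convexity gives

$$0=\mathbb E\{L(D+W_1-W_2)-L(D)\}\ge\mathbb E\phi(D)(W_1-W_2)=2\mathbb E\psi_\phi W_1.$$

On the other hand, $\mathbb Es(\epsilon_1)W_1=\int f\,dR-1=\Delta(f)$. Both $s(\epsilon_1)$ and $\psi_\phi$ are centered, so $\operatorname{Cov}\{s(\epsilon_1)-\psi_\phi,W_1\}\ge\Delta(f)$. The Cauchy–Schwarz inequality proves the stated bound.

For the exponential density, (A.2) gives $B_\infty(f)\le3$. By Lemma A.1, $B_\infty(f_\delta)\le3$, while $\liminf I(f_\delta)\ge\liminf I_n(f_\delta)\ge n-1$ for every $n$. Hence $e_\infty(f_\delta)\to0$. $\square$

*Proof of Theorem 4.2.* By Lemma A.1 we may take $f$ regular and symmetric about zero. Then $I(f)=2\int_0^{1/2}H'^2$. Define

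$$\Gamma=\{v\in(0,1/2]:H(u)\le H(v)(u/v)^{2/3}\text{ for all }u\in[v,1]\}.$$

This set is closed in $(0,1/2]$ and contains $1/2$. Let $\hat H$ interpolate $H$ linearly between the points of $\Gamma\cup\{0\}$, and put $\hat I=2\int_0^{1/2}\hat H'^2$.

Let $(v_1,v_2)$ be a gap of $\Gamma\cup\{0\}$, and let $p(u)=H(v_2)(u/v_2)^{2/3}$. The maximum of $H(t)/t^{2/3}$ over $[u,1/2]$ is attained in $\Gamma$. Hence $H\le p$ on the gap, with equality at both ends. As $p+H$ is concave, integration by parts gives $\int_{v_1}^{v_2}(p'^2-H'^2)\ge0$. With $r=(v_1/v_2)^{1/3}$, direct calculation gives

$$\int_{v_1}^{v_2}p'^2=\frac43\cdot\frac{1+r+r^2}{(1+r)^2}\int_{v_1}^{v_2}\hat H'^2.$$

Therefore $\hat I\ge3I(f)/4$.

Write $\hat H'(u)=\mu([u,1/2])$ almost everywhere, with $\mu$ a positive measure on $\Gamma$, and set $\hat H'=0$ beyond $1/2$. Let $z_v=\bar F^{-1}(v)$ and

$$\phi(d)={\rm sgn}(d)\int\mathbb 1\{|d|>2z_v\}\,\frac{\mu(dv)}v.$$

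If this is unbounded, restrict $\mu$ to $v\ge\eta$ and let $\eta\downarrow0$. By symmetry and unimodality,

$$g(2z_v)=2\int_0^\infty f(z_v+y)f(z_v-y)\,dy\ge2\int_0^vH\ge vH(v).$$

So $A(\phi)\ge2\int H\,d\mu=2\int\hat H\,d\mu=\hat I$.

Next we claim that

$$\frac{\bar F(2z_v-z_u)}v\le\Xi(u/v)\quad(v\in\Gamma),\qquad\text{where}\quad\Xi(t)=\begin{cases}(1-\tfrac13\log t)^3,&t<1,\\ 1/t,&t\ge1.\end{cases}$$

For $u\ge v$ this follows from log-concavity of $\bar F$. For $u<v$, put $\lambda=H(v)/v$. The definition of $\Gamma$ integrates to $\{\bar F(z_v-y)/v\}^{1/3}\le1+\lambda y/3$ for $y\ge0$. Monotonicity of $f/\bar F$ gives $\lambda(z_u-z_v)\le\log(v/u)$. The claim follows.

The function $\psi_\phi$ is odd in $\epsilon_1$. At $\epsilon_1=z_u\ge0$,

$$0\le\psi_\phi\le\int\Xi(u/v)\,\mu(dv)=\int_0^\infty\hat H'(u/t)\,\{-\Xi'(t)\}\,dt.$$

Minkowski's inequality now yields

$$(\mathbb E\psi_\phi^2)^{1/2}\le\hat I^{1/2}\int_0^\infty\sqrt t\,\{-\Xi'(t)\}\,dt=\frac{76}9\,\hat I^{1/2}.$$

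Hence $B_\infty(f)\ge(9/76)^2\cdot3I(f)/4>I(f)/100$. $\square$
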